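# A Bézout theorem for gradient trajectories, and piecewise quasi-nonexpansivity of the gradient method

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ and $P$ be real polynomials in $n$ variables of degree at most $d$, where $d\ge2$. We prove that a trajectory of $\nabla f$ either lies in the hypersurface $P=0$ or meets it at most $d^\alpha$ times, with $\alpha$ depending only on $n$. For an arbitrary polynomial vector field of degree at most $d$ the bound is $d^\alpha(1+\Omega t_1)$, where $t_1$ is the duration of the arc and $\Omega$ bounds the curl on a ball containing it. Hence the continuous gradient method for a polynomial system is piecewise quasi-nonexpansive, with polynomially many pieces in fixed dimension, however singular the Jacobi matrix may be. For the discrete method, with a short constant step and iterates in a ball, the same holds up to a power of the logarithm of the stopping tolerance.

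**Introduction.** Măruşter [13] showed that near a solution $\xi$ of $F(x)=0$, both the Newton map $x-J^{-1}(x)F(x)$ and the gradient map $x-\lambda J^T(x)F(x)$, with small $\lambda$, move every other point closer to $\xi$. His assumption that $J^{-1}$ is bounded cannot simply be dropped. For $F(x)=(x_2-x_1^2,x_1^3)$ and $x=(s,\frac32s^2)$ we have $x\cdot J^TF=-\frac14s^4+3s^6$, so the gradient map increases the error at points arbitrarily near the solution.

What remains without this assumption? If $F$ is polynomial, the continuous Newton method moves along algebraic curves. By Bézout's theorem, its error changes between decrease and increase a number of times which is polynomial in the degree, whatever the coefficients. We show that the gradient method has this property too, although its trajectories are in general transcendental.

Even finiteness is recent. Thom conjectured that the distance from an analytic gradient trajectory to its limit eventually decreases, and Kurdyka and Moussu that such a trajectory does not oscillate across any subanalytic set. These questions are discussed by Kurdyka, Mostowski and Parusiński [12], who proved that the secants converge; see also Do, Jentzen and Kuckuck [6]. Proofs of non-oscillation have now been given by Ding [5] and, for definable potentials, in [17]. Finiteness is therefore not claimed as new here. A bound polynomial in the degree was known for the length of a trajectory [3], but to our knowledge not for the number of intersections when $n\ge3$.

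For general polynomial vector fields, Gabrielov [8] bounded polynomially the multiplicity of a single intersection. Novikov and Yakovenko [16] bounded the number of intersections of a compact arc, but their bound is exponential in the degree and grows with the coefficients. Binyamini [2] obtained polynomial growth in $\deg P$ for a fixed arc, assuming algebraic coefficients and a "constructible orbits" condition. Theorem 2 below needs neither assumption.

The proof borrows the curves of least gradient from [11] and [3], and estimates of the type used for characteristic exponents in [12]. The induction on distances to sets of increasing dimension is suggested by Lipschitz stratifications [15]. We do not try to optimize the exponent $\alpha$.

**The general theorem.** We write $|\cdot|$ for the Euclidean norm and the corresponding operator norm. A prime denotes the derivative of a map, a dot the derivative along an arc, and
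$$\operatorname{lip}G(x)=\limsup_{z\to x}|G(z)-G(x)|/|z-x|.$$
A semialgebraic set has *complexity* at most $D$ if it is described without quantifiers by polynomials whose degrees add up to at most $D$. The complexity of a map is that of its graph. The coefficients are unrestricted. The letter $\alpha$ always denotes a number depending only on $n$.

THEOREM 1. *Let $D\ge2$ and let $f$ be a polynomial on $\mathbf R^n$ of degree at most $D$. Let $b\colon\mathbf R^n\to\mathbf R^n$, $\kappa\colon\mathbf R^n\to(0,\frac1{100}]$ and $G\colon\mathbf R^n\to[-1,1]$ be semialgebraic of complexity at most $D$. Suppose that $b$ is $\omega$-Lipschitz and $\kappa$ is $\frac12$-Lipschitz. Let $x(t)$, $0\le t\le t_1$, be a continuous, piecewise analytic arc with $\omega t_1\le1$, $|x(t)|\le D$ and*
$$|\dot x-\nabla f(x)-b(x)|\le\kappa(x)|\dot x|.\tag{1}$$
*If $\kappa\operatorname{lip}G\le1$ along the arc, then the total variation of $G(x(t))$ is at most $D^\alpha$.*

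The proof occupies this section and the next two. In it, $C$ denotes a changing number between $1$ and $D^\alpha$. *Tame* means semialgebraic of complexity at most $C$, in a space whose dimension is bounded in terms of $n$. A *list* is a family of at most $C$ tame objects. A *thin* subset of a manifold is a closed tame subset of smaller dimension. *Smooth* means $C^4$.

We use these standard facts [1], [7].

- Tameness is preserved by first-order definitions of bounded length, and by unions, intersections and maxima of lists. A tame map has a tame section over its image.
- A list of sets and functions admits a compatible cylindrical decomposition into a list of smooth cells, on which the functions are smooth. In particular, a tame function of one variable bounded by $C$ has variation at most $C$.
- The critical values of a tame $C^1$ map lie in a thin set.
- A tame function $g(p,c)$ which is continuous in $c$ is jointly continuous for $p$ outside a thin set.

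The sum of a list need not be tame, and we never treat it as such. Every object below arises from the data by a number of successive operations bounded in terms of $n$. Since the analytic pieces of our arc are compact, it meets any semialgebraic set in finitely many instants and intervals of time.

LEMMA 1. *Let $g$ be a tame function on an open set $U\subset\mathbf R^k$. There is a thin set $\Sigma\supset\partial U$ such that on $U\setminus\Sigma$ the function $g$ is analytic, has locally constant sign, and satisfies $|\partial_jg|\le C|g|/\delta_j$. Here $\delta_j$ is the distance to $\Sigma$ along the $j$th coordinate line.*

PROOF. Put into $\Sigma$ the boundary of $U$ and the points near which $g$ is not continuous and of constant sign. Where $g\neq0$ it satisfies an equation $Q(x,g)=0$, with $Q(x,y)$ square-free, of degree at most $C$, and not divisible by $y$. Let $R(x)$ be the product of the leading coefficient, the constant coefficient and the discriminant of $Q$ with respect to $y$. Add to $\Sigma$ the coordinate lines on which $R\equiv0$ and, on every other coordinate line, the real parts of the complex roots of $R$. Take the closure.

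At a point outside $\Sigma$ where $g\ne0$, the function $g$ extends holomorphically in $x_j$, without zeros, to the disc of radius $\delta_j$. Unless it is constant there, it takes each value at most $C$ times. The image of $\log g$ therefore contains no disc of radius $\pi(C+1)$. By Bloch's theorem it contains a disc whose radius is an absolute constant times $\delta_j|\partial_jg/g|$. ∎

Below, $M$ is the graph of a smooth tame map on an open subset of some $\mathbf R^k$. For a map $\pi$ into $M$, a *lift* of a tangent vector $\zeta$ is a vector $w$ with $\pi'w=\zeta$. The next lemma is a relative, with several parameters, of the estimate for moving tame sets in [4].

LEMMA 2. *Let $Y$ be a smooth tame cell and $\pi\colon Y\to M$ a tame $C^1$ map. Let $\Phi$ be a $C^1$ map on $Y$ with boundedly many components, each either tame and bounded by $C$, or the logarithm of a positive tame function. There are a thin set $\Sigma\subset M$ and smooth tame sections $s_1,\dots,s_k$ of $\pi$ over the open set $\pi(Y)\setminus\Sigma$ with the following property. If $x\in Y$ and $\pi(x)\notin\Sigma$, every $\zeta\in T_{\pi(x)}M$ has a lift $w\in T_xY$ such that*
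$$|\Phi'w|\le2\sum_j|(\Phi\circ s_j)'\zeta|.$$

PROOF. Put the critical values of $\pi$ and the boundary of $\pi(Y)$ into $\Sigma$. Say that a covector $a$ at $p$ *arises at* $x\in\pi^{-1}(p)$ if $a\circ\pi'(x)=e\cdot\Phi'(x)$ for some $e$ with $|e|\le1$. By linear duality, the least value of $|\Phi'w|$ over the lifts of $\zeta$ at $x$ equals the greatest value of $a(\zeta)$ over these covectors. If $a$ arises at $s(p)$, where $s$ is a differentiable section, then $a=e\cdot(\Phi\circ s)'$.

Let $A_p$ be the set of all covectors arising over $p$. This family is tame, because $\Phi'$ is tame. We claim that $A_p$ is bounded for $p$ outside a thin set. Otherwise there is a coordinate cube on which, for every $R$, some section $s_R$ satisfies $|(\Phi\circ s_R)'|\ge R$ almost everywhere. The complexity of $s_R$ is bounded independently of $R$. By Lemma 1, almost every point of the cube then lies within $C/R$ of a thin set along some coordinate line. Such points have measure $O(1/R)$, a contradiction.

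Now choose tamely a basis $a_1,a_2,\dots\in A_p$ of the span of $A_p$ whose volume is at least half the supremum. By Cramer's rule, every $a\in A_p$ is a combination of the $a_j$ with coefficients in $[-2,2]$. Let $s_j(p)$ be a point at which $a_j$ arises, choose any missing sections arbitrarily, and enlarge $\Sigma$ to make the sections smooth. ∎

**The motion along fibres.** Call a vector $v$ *admissible* at $x$ if it satisfies (1) in place of $\dot x$. A *chart* consists of:

- a tame set $X$ in the ball $|x|\le D$;
- tame maps $\pi,Z,H,E$, of class $C^1$ near $X$, where $\pi$ has values in $M$, $Z$ and $H$ are vector-valued and bounded by $C$ on $X$, and $E$ is real;
- a tame function $\sigma>0$ and a tame vector field $\beta$ on $M$.

For $x\in X$, admissible $v$ and all $w\in\mathbf R^n$ we require
$$|w|\le2|\pi'w|+2\sigma|Z'w|,\qquad\sigma|H'|\le\tfrac1{100},\qquad\kappa(x)\le4\sigma,\tag{2}$$
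$$|E'w+(\beta-\pi'v)\cdot\pi'w-\sigma^2Z'v\cdot Z'w|\le\sigma h|w|,\tag{3}$$
where $\sigma,\beta$ are evaluated at $p=\pi(x)$ and
$$h=|H'v|+\kappa(x)|v|/\sigma+20\omega.$$
Thus, up to the drift $\beta$ and the error $h$, the motion is the gradient flow of $E$ in the metric $|dp|^2+\sigma^2|dZ|^2$.

LEMMA 3. *To a chart and a tame function $G$ with $|G|\le1$ one can attach:*

- *a thin set $\Sigma\subset M$ and a number $C_*\le C$;*
- *a list $\Gamma$ of functions bounded by $C$, a list $\Theta$ of positive functions, and lists of functions $m_i$ and vector fields $W_i$, all smooth on $M\setminus\Sigma$;*
- *a function $\Psi(p,c)$ on $M\times\mathbf R$, which is the sum of a list of functions bounded by $C$ and nondecreasing in $c$;*

*so that the following holds. Let $L\ge1$ and $\varepsilon=1/(C_*L)$. Suppose that a compact subarc lies in $X$ and that along it*
$$p\notin\Sigma,\qquad\sigma|\theta'|\le L\theta\quad(\theta\in\Theta),\qquad\sigma|\phi'|\le\varepsilon\quad(\phi\in\Gamma).\tag{4}$$
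*Put $\gamma=\omega+\max_{\phi\in\Gamma}|\dot\phi|$, and let $[\Psi]$ be the increment of $\Psi(p,E)$ over the subarc. Then*

(i) $\int|\dot Z|\,dt\le[\Psi]+C\int\gamma\,dt$;

(ii) $\int|\dot G|(1+\sigma\operatorname{lip}G)^{-1}dt\le C$;

(iii) *either, for some $i$, $E\le m_i(p)$ at the start and $E\ge m_i(p)$ at the end, or, for some $j$, $\int|\dot p-W_j|\,\sigma^{-1}dt\le CL$.*

PROOF. For $x\in X$ and admissible $v$ write $\dot p=\pi'v$ and $q=|Z'v|+h$. From (2) and (3),
$$|E'w|\le2\sigma^2q|Z'w|\qquad\text{if }\pi'w=0.\tag{5}$$
Next let $w$ be a lift of $\dot p$, and let $g$ be an upper bound for $\omega$, $|w|$, $|Z'w|$ and $|H'w|$. Put $a=|Z'(v-w)|$. Then $|v-w|\le2\sigma a$, so $h\le a/25+25g$ and $q\le1.04a+26g$. Applying (3) to $v-w$ gives $E'(v-w)\ge\sigma^2(0.92a^2-51ga)$. Hence, with an absolute constant $A$,
$$E'(v-w)\ge\tfrac12\sigma^2(q^2-A^2g^2).\tag{6}$$

The set $\Sigma$ and the lists $\Gamma,\Theta$ grow during the construction. To apply Lemma 2 to a set means to apply it to each cell of a decomposition. We then add the resulting thin sets to $\Sigma$, suitable constant multiples of the bounded components of $\Phi\circ s_j$ to $\Gamma$, and the functions under the logarithms to $\Theta$. Partially defined functions are extended by constants. For bounded $\Phi$ we thus obtain a lift of $\dot p$, tangent to the cell, with $|\Phi'w|\le\max_\Gamma|\phi'\dot p|$.

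The constants $C$ below do not depend on $L$ or $C_*$, and $C_*$ is chosen last.

*Step 1. Distinguished energies.* Let $q_*(p,c)$ be the infimum of $q$ over $x\in X$ with $\pi(x)=p$, $E(x)=c$, and over admissible $v$. Fix $p$. If $z(c)$ is a tame choice of such points, with chosen admissible vectors, then (5) gives
$$1\le2\sigma^2q\,|\partial_cZ(z)|$$
for all but finitely many $c$. The curve $Z(z(c))$ has length at most $C$. So $q_*(p,\cdot)$ cannot vanish on an interval, since $q$ could then be chosen uniformly as small as we please.

Where $0<q_*<\infty$, make a tame choice $z(p,c)$ with $q\le2q_*$. Cylindrical decomposition gives, over each component of $M\setminus\Sigma$, smooth functions $c_1<\dots<c_r$ with $1\le r\le C$. Each strip cut out by their graphs either misses $(\pi,E)(X)$, or has $q_*$ monotone in $c$ and carries a smooth tame function $\psi$ with
$$|\psi|\le C,\qquad\sigma^2q_*\psi_c\ge1.\tag{7}$$
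Namely, $\psi$ is a constant multiple of the coordinate of $Z(z)$ which varies fastest with $c$. Integrating (7) from $c=E(x)$ in the direction in which $q_*$ does not increase, we find
$$\min_i|E-c_i(p)|\le C\sigma^2q.\tag{8}$$
An index attaining this minimum will be called *nearest*.

*Step 2. The velocity of $p$.* Put $W_i=\beta+\nabla c_i$. Apply Lemma 2 with $\Phi=(Z,\log|E-c_i\circ\pi|)$ on the part of $X$ where $E\ne c_i\circ\pi$, and with $\Phi=Z$ on the rest. If $p$ satisfies (4), each unit vector $\zeta$ has a lift with
$$|w|+\sigma|Z'w|\le CL,\qquad|E'w-c_i'\zeta|\le CL|E-c_i|/\sigma.$$
Substituting in (3) and using (8), we get
$$|\dot p-W_i|\le CL\sigma q\qquad\text{for every nearest }i.\tag{9}$$
This holds for all admissible pairs $(x,v)$ over $p$, whether or not they lie on the arc.

*Step 3. Walls.* Let $m$ be a tame function on $M$. Apply Lemma 2 with $\Phi=(x,Z,H)$ to the set $\{x\in X:E=m\circ\pi\}$. The lifts satisfy $E'w=m'\dot p$, so on this set the left side of (6) is $\dot E-\dot m$.

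Do this for the midpoints $m_i=(c_i+c_{i+1})/2$. Also apply Lemma 2 with $\Phi=(x,Z,H,\psi(\pi,E))$ to the part of $X$ over each strip. Let $\Gamma_0$ be the list obtained so far, and put
$$\mathcal N(\zeta)=A\bigl(\omega+\max_{\Gamma_0}|\phi'\zeta|\bigr),\qquad e_i=\mathcal N(W_i).$$
For all these lifts, (6) holds with $\mathcal N(\dot p)$ in place of $Ag$. If $C_*$ is large, (4) and (9) give
$$|\mathcal N(\dot p)-e_i|\le q/10\qquad\text{for every nearest }i.\tag{10}$$

*Step 4. Proof of* (i). Subdivide the strips carrying a function $\psi$ so that on each new strip the nearest index $i$ is fixed, and one of $\psi_c$ and $1/(\sigma^2e_i)$ is the smaller throughout. On such a strip, let $\chi$ be the primitive in $c$ of this minimum which vanishes at the lower end. Up to a function of $p$ it equals $\psi$ or $c/(\sigma^2e_i)$, so it is tame. Also $0\le\chi\le C$.

Extend $\chi$ by $0$ below the strip and by its upper limit $\bar\chi(p)$ above it. After enlarging $\Sigma$, it is jointly continuous. Put $\Psi=3\sum\chi$, the sum being over the new strips, and add the functions $\bar\chi$ to $\Gamma$.

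Suppose that $(p,E)$ lies in a new strip, and let $w$ be the lift from Step 3. With $\tilde w=(\dot p,E'w)$ we have
$$\dot\chi=\chi'\tilde w+\chi_cE'(v-w).$$
Apply Lemma 2 to the strip itself, with $\Phi=(\psi,\chi)$. This gives a lift $w_1$ of $\dot p$ with $|\psi'w_1|,|\chi'w_1|\le\gamma$. The vector $\tilde w-w_1$ is parallel to the $c$-axis, $0\le\chi_c\le\psi_c$, and $|\psi'\tilde w|\le\gamma$. Therefore $|\chi'\tilde w|\le3\gamma$.

By (7) and the definition of $\chi$,
$$\sigma^2\chi_cq^2\ge\min(q,q^2/e_i)\ge q-e_i,\qquad\sigma^2\chi_ce_i^2\le e_i.$$
By (10), $q^2-\mathcal N(\dot p)^2\ge0.98q^2-2e_i^2$. So (6) and (10) give
$$\chi_cE'(v-w)\ge0.49q-1.49e_i\ge q/3-C\gamma.$$
The other summands of $\Psi$ equal $0$ or $3\bar\chi$. Hence
$$q\le\dot\Psi+C\gamma.\tag{11}$$

It remains to treat intervals of time on which $E=m(p)$, where $m$ bounds a new strip. Apply the first paragraph of Step 3 to these functions $m$, leaving $\Gamma_0$ unchanged. On such an interval (6) gives $q\le C\gamma$, and $|\dot\Psi|\le C\gamma$. Thus (11) holds almost everywhere, and (i) follows.

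*Step 5. Barriers.* Call $m_i$ a *barrier* at $p$ if $\dot E>\dot m_i$ for all admissible pairs over $p$ with $E=m_i(p)$. Enlarge $\Sigma$ so that this property is constant on components of $M\setminus\Sigma$. For a barrier, $E-m_i$ has at most one zero along the subarc, and is negative before it and positive after it.

If $m_i$ is not a barrier at a point $p$ satisfying (4), then by (6) some admissible pair with $E=m_i(p)$ has $q\le\mathcal N(\dot p)$. Both $i$ and $i+1$ are nearest for this pair. By (10), $q\le2\min(e_i,e_{i+1})$, and so by (9)
$$|W_i-W_{i+1}|\le CL\sigma\min(e_i,e_{i+1}).$$
For large $C_*$ it follows that $|e_i-e_{i+1}|\le\min(e_i,e_{i+1})/r$. Consequently, if no barrier separates $i$ from $j$, the numbers $e_i,\dots,e_j$ agree within a factor $3$, and $|W_i-W_j|\le CL\sigma e_i$.

Combining this with (9) and (10), we see that on a piece of the subarc whose interior meets no barrier, one fixed $j$ satisfies
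$$|\dot p-W_j|\le CL\sigma(q+\gamma).\tag{12}$$

*Step 6. Proof of* (ii) *and* (iii). Apply Lemma 2 with $\Phi=(Z,G)$ on cells of $X$ where $G$ is smooth. For almost all $t$ the velocity is tangent to the cell containing $x(t)$, so
$$|\dot G|\le|G'w|+|v-w|\operatorname{lip}G\le\gamma+2\sigma(q+\gamma)\operatorname{lip}G.$$

The list $\Gamma$ is now complete. Enlarge $\Sigma$ so that every $\phi'W_j$, with $\phi\in\Gamma$, has constant sign on components. On a piece where (12) holds we then have, with a fixed sign,
$$|\dot\phi|\le\pm\dot\phi+2|\phi'(\dot p-W_j)|.$$
Integrating and summing over $\Gamma$ gives $\int\gamma\le C+CL\varepsilon\int(q+\gamma)$. By (11), $\int q\le C+C\int\gamma$. For large $C_*$ these inequalities imply $\int(q+\gamma)\le C$.

The barriers cut the subarc into at most $r$ such pieces, which proves (ii). If the subarc meets a barrier, the first alternative of (iii) holds. Otherwise (12) gives the second. ∎

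**Proof of the general theorem.** Put $\Delta_S=\operatorname{dist}(\cdot,S)+\kappa$. We prove the following statement by induction on $k$.

$(P_k)$ *If $S$ is tame with $\dim S\le k$, and $G$ is tame with $|G|\le1$, then the integral of $|\dot G|$ over the times at which $\Delta_S\operatorname{lip}G\le1$ is at most $C$.*

By scaling $G$, both bounds $1$ may be replaced by $C$. Theorem 1 follows from $(P_{n-1})$ on taking for $S$ the thin set attached to $G$ by Lemma 1. For empty $S$ the condition means $\operatorname{lip}G=0$, so $(P_{-1})$ is trivial. Assume $(P_{k-1})$, where $0\le k<n$.

*Step 1. Reduction to a tube.* Partition $S$ according to the position of its tangent plane. Apart from a set of smaller dimension, $S$ is then the union of a list of graphs of smooth maps with derivative of norm at most $1$, each over an open subset $U$ of a $k$-plane. Since $\Delta_S$ is the minimum of the corresponding functions for the pieces, we may assume that $S$ is one such graph. Let $\Pi(u)$ be the orthogonal projector onto $T_uS$.

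We shall construct a closed tame set $K$ with $\bar S\setminus S\subset K\subset\bar S$ and $\dim K<k$. Put $\delta=\operatorname{dist}(\cdot,K)$. To *adapt* $K$ to a tame function $g$ on $S$ is to enlarge it, by Lemma 1, so that $g$ is smooth and of locally constant sign on $S\setminus K$, with
$$|g'|\le C|g|/\delta.$$
This property survives later enlargements. We adapt $K$ to the derivative of the graph map, to $\Pi$ and $b$, and to the functions on $S$ named below. Only when $K$ is final do we choose a sufficiently small $\eta=1/C$. For $k=0$ we have $K=\emptyset$ and $\delta=\infty$.

The times with $\Delta_S\ge\frac12\eta\Delta_K$ are covered by $(P_{k-1})$. The same statement bounds by $C$ the variation of $\min(1,\Delta_S/\Delta_K)$. So the remaining times lie in $C$ compact intervals on which $x$ is in the *tube* $\Delta_S\le\eta\Delta_K$. We consider one of them.

For $x$ in the tube let $u$ be a nearest point of $\bar S$, and put $y=x-u$, $\rho=|y|$. Then
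$$\Delta_K(x)\le2\delta(u),\qquad\kappa(u)\le\Delta_S(x)\le2\eta\delta(u).$$
Near $u$, at distances comparable to $\delta(u)$, the set $S$ is a graph with second derivatives at most $C/\delta(u)$. Hence $u$ is unique and depends smoothly on $x$, with $|u'|\le2$. Along our interval, $u$ stays in one component of $S\setminus K$. By $(P_{k-1})$, if $K$ is adapted to $\phi$ and $|\phi|\le C$, then $\phi(u)$ has variation at most $C$.

*Step 2. Two kinds of charts.* In each chart below, $X$ is the set of all points of the ball $|x|\le D$ near which the formulas define $C^1$ maps, and at which $|Z|\le5$, $|H|\le300n$, (2) and (3) hold. Thus the charts do not depend on $K$ or $\eta$. Matrices occurring in $H$ are regarded as vectors.

To see that a point belongs to $X$, it suffices to check the bounds on $Z$ and $H$, the last two conditions in (2), and
$$|v\cdot w-\pi'v\cdot\pi'w-\sigma^2Z'v\cdot Z'w|\le\sigma|H'v||w|,\tag{13}$$
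$$|E'w+\beta\cdot\pi'w-(\nabla f+b)(x)\cdot w|\le20\omega\sigma|w|\tag{14}$$
for all $v,w$. Indeed, (13) with $v=w$ gives the first condition in (2), and (1), (13), (14) give (3).

The *polar chart* has $M=S\times(0,\infty)$ and
$$\pi=(u,\rho),\quad\sigma=\rho,\quad Z=y/\rho,\quad H=4\Pi(u),\quad E=f+b(u)\cdot y,\quad\beta=(\Pi b,0).$$
The form $y\cdot du$ vanishes, so its exterior derivative does too. This means that $y'v\cdot u'w$ is symmetric in $v,w$. Differentiating $\Pi(u)y=0$, we therefore get
$$v\cdot w=u'v\cdot u'w+y'v\cdot y'w-2\,u'w\cdot\bigl((\Pi\circ u)'v\bigr)y.\tag{15}$$
This gives (13). The Lipschitz bound for $b$ gives (14), and $\rho|H'|\le C\eta$. So the polar chart contains all points of the arc in the tube with $\rho\ge\kappa(u)$. From now on, $E$ without a subscript is the function of this chart.

The *ball chart* of a positive tame function $\sigma$ on $S$ has $M=S$. Put $\mu=\nabla\sigma$, and adapt $K$ to $\sigma$ and $\mu$. Let $\pi(x)=p$ be the point which minimizes
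$$(|u-p|^2+\rho^2)/\sigma(p)\qquad\text{over }p\in S,\ |p-u|\le\sigma(u),$$
and put
$$Z=\frac{(u-p,\,y)}{\sigma(p)},\quad H=100\bigl(\Pi(u),\Pi(p),\mu(p)\bigr),\quad E_\sigma=E+b(u)\cdot(u-p),\quad\beta=\Pi b.$$
We claim that this chart contains all points of the arc in the tube at which
$$\kappa(u)\le\sigma(u)\le5\eta\delta(u),\qquad\rho\le4\sigma(u).\tag{16}$$

After division of lengths by $\sigma(u)$, the relevant part of $S$ is $C\eta$-close in $C^2$ to a plane, and $\sigma$ is $C\eta$-close in $C^2$ to $1$. So the minimum is unique, interior and nondegenerate. It depends smoothly on $(u,\rho^2)$, and
$$|p-u|\le C\eta\sigma(u),\qquad|p'|\le3,\qquad|\sigma(p)/\sigma(u)-1|\le\tfrac1{100}.$$
The bounds on $Z$ and $H$, the last two conditions in (2), and (14) follow directly.

To prove (13), regard $S$ as a subset of $\mathbf R^n\times\{0\}$. Then $(u,y)=p+\sigma Z$, and the condition for a minimum is
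$$\Pi(p)Z+\tfrac12|Z|^2\mu(p)=0.\tag{17}$$
We have $(u,y)'w=Bw+\sigma Z'w$, where $Bw=p'w+(\mu\cdot p'w)Z$. By (17), $Bv\cdot Bw=p'v\cdot p'w$. Also by (17), the form $Z\cdot dp+\frac12|Z|^2d\sigma$ vanishes, so $Z'v\cdot Bw$ is symmetric in $v,w$. Differentiation of (17) gives
$$Z'v\cdot Bw=-p'w\cdot\Bigl(\bigl((\Pi\circ p)'v\bigr)Z+\tfrac12|Z|^2(\mu\circ p)'v\Bigr).$$
These three facts and (15) yield (13).

*Step 3. Scales.* Apply Lemma 3 to the polar chart; the symbols $\Sigma,\Gamma,\Theta,m_i,W_i$ now refer to it. Enlarge $\Sigma$ by applying Lemma 1 on $U\times(0,\infty)$ to the members of $\Gamma$ and $\Theta$. Let $L$ be $1$ plus twice the constant in that lemma, and let $\varepsilon=1/(C_*L)$.

Take a cylindrical decomposition compatible with $\Sigma$, with the graph $\rho=\kappa(u)$, and with the sets $\{\rho|\partial_\rho\phi|>\varepsilon/2\}$, $\phi\in\Gamma$. Put the lower-dimensional cells of the base into $K$. Over $S\setminus K$ the sections are functions $\sigma_1\le\sigma_2\le\cdots$, one of which is $\kappa$. Where there are fewer sections we repeat the last. Adapt $K$ to them, and put
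$$s_j=\log_2(\rho/\sigma_j(u)).$$

Since $|\phi|\le C$, a $\rho$-interval on which $\rho|\partial_\rho\phi|>\varepsilon/2$ has length at most $N_0$ in the variable $\log_2\rho$, for some integer $N_0$ with $1\le N_0\le C$. Call a point of the tube *free* if $\rho\ge\kappa(u)$ and $|s_j|>N_0$ for all $j$.

At a free point, $\rho|\partial_\rho\phi|\le\varepsilon/2$ for $\phi\in\Gamma$, and the distance to $\Sigma$ in the $\rho$-direction is at least $\rho/2$. In the other coordinate directions the distance is at least $\delta(u)/C$, because over that distance each $\sigma_j$ changes by a factor less than $2$. For small $\eta$, therefore, *free points satisfy* (4) *in the polar chart*.

Let $C_1$ be the bound $CL$ in Lemma 3(iii). The functions $s_j'W_i$ are tame. Choose functions $\rho_1,\dots,\rho_\nu$ on $S$, and adapt $K$ to them, so that over each component of $S\setminus K$ every $s_j'W_i$ has constant sign in each strip cut out by the graphs $\rho=\rho_l(u)$. Put
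$$N_1=N_0+2,\qquad N_2=N_1+1+(\nu+1)\lceil3C_1+3\rceil.$$

A *scale* is a function $2^i\sigma_j$ with $i$ an integer and $-N_1\le i\le N_2$. It is *basic* if $i\le N_1$. The scales form a list. Adapt $K$ to their differences, so that their order is fixed along the arc.

*Step 4. Cutting the time.* Apply Lemma 3 to the ball chart of every scale $\sigma$, obtaining $\Psi_\sigma$ and $\gamma_\sigma$. Put the thin sets into $K$ and adapt $K$ to the lists. For small $\eta$, (16) then implies (4) with $L=1$. By $(P_{k-1})$, the integral of $\gamma_\sigma$ over the times at which (16) holds is at most $C$.

Let $\tau\ge\sigma$ be scales. On the hypersurface $\rho=2\sigma(u)$, the point $p$ of the $\tau$-chart and the difference $E_\tau-E$ depend only on $u$. So there $\Psi_\tau=\Psi_{\sigma\tau}(u,E)$, where $\Psi_{\sigma\tau}$ is the sum of a list of functions bounded by $C$ and nondecreasing in the second argument. We extend these to $E=\pm\infty$ by limits, and put them equal to $0$ where $p$ is undefined.

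The *levels* of $\sigma$ are the following functions $\ell\colon S\to[-\infty,\infty]$:

- the functions $m_i(u,2\sigma(u))$;
- the functions $\inf\{c:\chi(u,c)\ge a\}$, where $\chi$ is a summand of $\Psi_{\sigma\sigma}$ and $a$ runs over a grid in $[-C,C]$.

The mesh of the grid is less than $1/2$ divided by the number of summands. Adapt $K$ to all summands of the functions $\Psi_{\sigma\tau}(u,\ell(u))$, and to the functions $\min(2,\rho_l/\sigma)$. The set $K$ is now final, and we fix $\eta$.

By $(P_{k-1})$ we can cut our interval into $C$ pieces on each of which:

(a) for each scale $\sigma$, the term $C\int\gamma_\sigma$ of Lemma 3(i), taken over the times satisfying (16), is less than $\frac12$;

(b) each function $\Psi_{\sigma\tau}(u,\ell(u))$, with $\ell$ a level of $\sigma$, and each $\min(2,\rho_l/\sigma)$ has variation less than $\frac12$;

(c) each function $\min(1,\sigma(u)/\delta(u))$ has variation at most $\eta$.

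For (c), note that these functions have local Lipschitz constant at most $C/\delta$.

From now on we work on one piece. A scale is *active* if $\kappa(u)\le\sigma(u)\le5\eta\delta(u)$ throughout it. By (c), a scale $\sigma\ge\kappa$ is active as soon as $\sigma(u)\le2\Delta_S(x)$ at one instant.

*Step 5. Excursions.* For an active scale put $r_\sigma=\rho/\sigma(u)$. A *$\sigma$-excursion* is a closed interval of time, possibly a single instant, with $r_\sigma=2$ at both ends and $r_\sigma>1$ throughout. It is *bad* if $[\Psi_\sigma]<-\frac12$ over it. A *$\sigma$-visit* is a maximal interval of $\{r_\sigma>1\}$ in which $r_\sigma$ takes the value $2$. We make three observations.

(A) *Suppose that $r_\tau\le1$ at both ends of an interval which contains $N$ $\tau$-visits and no bad $\tau$-excursion. Then $[\Psi_\tau]>N-\frac12$ over it.*

From each visit remove the excursion between the first and the last instant with $r_\tau=2$. Each removed excursion lowers $\Psi_\tau$ by at most $\frac12$. On the rest $r_\tau\le2$, and there are $2N$ passages between $r_\tau=1$ and $r_\tau=2$. Each passage has $\int|\dot Z|\ge\frac34$. Now use Lemma 3(i) and (a).

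(B) *Let $\ell$ be a level of $\sigma$, and let $\tau\ge\sigma$ be active. If $E\ge\ell(u)$ at the start of a $\sigma$-excursion and $E\le\ell(u)$ at its end, then $[\Psi_\tau]<\frac12$. If both inequalities are reversed, then $[\Psi_\tau]>-\frac12$.*

This follows from (b) and the monotonicity of $\Psi_{\sigma\tau}$.

(C) *A bad $\sigma$-excursion $I$ contains an instant with $r_\sigma>4$. It also contains a bad $\tau$-excursion for every scale $\tau\ge2\sigma$ with $\max_Ir_\tau\ge2$.*

The first assertion follows from Lemma 3(i) and (a). For the second, note that $\tau$ is active and $r_\tau\le1$ at the ends of $I$. Some summand of $\Psi_{\sigma\sigma}$ falls across a grid value. So the first case of (B) applies to one of the levels, and $[\Psi_\tau]<\frac12$. By (A), $I$ contains a bad $\tau$-excursion.

We now show that *no active basic scale has a bad excursion*. Suppose otherwise, and take the largest $j$ for which a basic scale $2^i\sigma_j$ has one. Repeated doubling by (C) produces a bad excursion $I$ for $\tau=2^{N_1}\sigma_j$. Further doubling shows that on $I$ the function $s_j$ goes from $N_1+1$ to beyond $N_2$ and back.

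All points of $I$ are free. First, $\rho>\tau\ge\kappa$ on $I$. If $\sigma_l<2\sigma_j$, then $s_l>N_1-1>N_0$. If $\sigma_l\ge2\sigma_j$, let $\tau_*$ be the smallest basic scale $2^i\sigma_l$ which is at least $2\tau$. By (C) and the choice of $j$, we have $\rho<2\tau_*$ on $I$. Since $\rho>8\tau$ somewhere on $I$, it follows that $\tau_*>4\tau$. By minimality, $\tau_*=2^{-N_1}\sigma_l$, and hence $s_l<1-N_1<-N_0$ on $I$.

Thus Lemma 3(iii) applies to $I$ in the polar chart. Its first alternative and the second case of (B) would show that $I$ is not bad. So $\int_I|\dot\pi-W_i|\rho^{-1}dt\le C_1$ for some $i$. As $|s_j'|\le3/\rho$, this gives
$$\int_I|\dot s_j-s_j'W_i|\,dt\le3C_1.\tag{18}$$

By (b), the values taken on $I$ by each function $\log_2(\rho_l/\sigma_j)$ meet $[N_1+1,N_2]$ in an interval of length at most $2$. By the choice of $N_2$, some subinterval of $[N_1+1,N_2]$ of length greater than $3C_1$ avoids all these values. Whenever $s_j$ lies in that subinterval, $s_j'W_i$ has one and the same sign, possibly zero. But $s_j$ crosses the subinterval in both directions. One of these crossings contradicts (18), and our assertion is proved.

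*Step 6. Conclusion.* Since $|\Psi_\sigma|\le C$, observation (A) now shows that every active basic scale has at most $C$ visits. Hence the times with $r_\sigma\le1$ are covered by $C$ subarcs on which $r_\sigma\le2$. Also, there are at most $C$ nonoverlapping passages between $r_\sigma=1$ and $r_\sigma=2$.

Consider first the times counted in $(P_k)$ at which some basic scale $\sigma\ge\kappa$ satisfies $\rho\le\sigma(u)\le2\Delta_S$. Such a scale is active, and at these times $\sigma(p)\operatorname{lip}G\le3$. Lemma 3(ii), applied in the ball charts, bounds their total contribution by $C$.

At every other counted time we have $\rho>\kappa(u)$, since $\kappa$ is itself a basic scale. We also have $|s_j|>N_1$ for all $j$, since otherwise a basic scale lies in $[\rho,2\rho]$. So such a time lies in a maximal interval of free points. Unless this interval is the whole piece, its closure contains a complete passage for one of the active basic scales $2^{N_0}\sigma_j$, $2^{-N_0-1}\sigma_j$. There are therefore at most $C$ such intervals. On each of them, Lemma 3(ii) in the polar chart bounds the contribution by $C$.

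This proves $(P_k)$, and with it Theorem 1. ∎

**The continuous methods.** We first deduce the Bézout bound.

THEOREM 2. *Let $V$ be a polynomial vector field and $P$ a polynomial on $\mathbf R^n$, both of degree at most $d$, where $d\ge2$. Let $x(t)$, $0\le t\le t_1$, solve $\dot x=V(x)$ and lie in a closed ball on which $|V'-(V')^T|\le\Omega$. Then $P(x(t))$ either vanishes identically or has at most*
$$d^\alpha(1+\Omega t_1)$$
*distinct zeros. In particular, if $V$ is a gradient, the bound is $d^\alpha$ on the whole maximal interval of existence.*

PROOF. A translation and a dilation of space reduce us to the unit ball, without changing $\Omega$ or $t_1$. Put $f(x)=\int_0^1V(sx)\cdot x\,ds$. Then
$$b(x):=V(x)-\nabla f(x)=\int_0^1s\,\bigl(V'-(V')^T\bigr)(sx)\,x\,ds,$$
so $|b|\le\Omega$ on the ball. Kellogg's form of Markov's inequality [10] states that $\max|\nabla Q|\le d^2\max|Q|$ on the unit ball for polynomials $Q$ of degree at most $d$. Hence $b$ is $d^2\Omega$-Lipschitz there. Extend it by composing with the projection onto the ball.

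Cut $[0,t_1]$ into at most $1+d^2\Omega t_1$ intervals of length at most $1/(d^2\Omega)$. On each apply Theorem 1, with a small constant $\kappa$ and
$$G=\min\bigl(1,\operatorname{dist}(\cdot,\{P=0\})/\kappa\bigr).$$
All complexities are polynomial in $d$, independently of $\kappa$. If $P(x(t))\not\equiv0$, it has finitely many zeros, and for small $\kappa$ the function $G$ rises from $0$ to $1$ between any two of them. The bound follows. For a gradient, take $\Omega=0$ on every compact subarc. ∎

COROLLARY 1. *Let $F\colon\mathbf R^n\to\mathbf R^n$ be polynomial of degree at most $d$, where $d\ge2$, and let $x(t)$ be a nonconstant solution of $\dot x=-J^T(x)F(x)$. Then:*

(i) *for every $\xi\in\mathbf R^n$, the function $|x(t)-\xi|$ has at most $d^\alpha$ intervals of monotonicity;*

(ii) *the total curvature of the trajectory is at most $d^\alpha$;*

(iii) *the trajectory can be cut into at most $d^\alpha$ arcs, along each of which the distance to any later point of the same arc is strictly decreasing.*

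PROOF. The field $V=-J^TF$ is the gradient of $-\frac12|F|^2$. For (i), apply Theorem 2 to $(x-\xi)\cdot V$. For (ii), apply it to the components of $|V|^2V'V-(V\cdot V'V)V$. This shows that each component of $V/|V|$ has polynomially many intervals of monotonicity. For (iii), cut the trajectory into arcs of total curvature less than $\pi/2$. ∎

REMARK. Polynomial growth cannot be avoided, and the exponent in Theorem 2 is at least $n$. Take $V=-(a_1x_1,\dots,a_nx_n)$ with positive, rationally independent $a_i$, and $x(0)=(1,\dots,1)$. The monomials of degree at most $d$ give $\binom{n+d}{n}$ independent exponentials, so a nonzero function $P(x(t))$ can have $\binom{n+d}{n}-1$ zeros. A rotation of the plane shows that linear growth in $\Omega t_1$ is also necessary.

REMARK. The rational points of height at most $H$ on a compact real analytic plane arc lie on an algebraic curve of degree $O(\log H)$; see [14] and its use in [2]. Consider a compact arc of any real polynomial vector field whose projection to a coordinate plane lies in no algebraic curve. By Theorem 2, this projection contains $O((\log H)^\alpha)$ rational points of height at most $H$.

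**The gradient method.** The tolerance in (1) allows us to treat the iteration itself. Let $F$ be as in Corollary 1, put $f=\frac12|F|^2$, and let
$$Tx=x-\lambda J^T(x)F(x),\qquad x_{k+1}=Tx_k.$$

THEOREM 3. *Let $\lambda>0$ and $0<\epsilon<1$. Suppose that:*

(i) *$x_0,\dots,x_N$ lie in a closed ball of radius $r$;*

(ii) *$\lambda|f''|\le\frac12$ on the concentric ball of radius $2r$;*

(iii) *$|x_{k+1}-x_k|\ge\epsilon r$ for $0\le k<N$.*

*Then the sum of the angles between consecutive steps is at most $(d+\log(1/\epsilon))^\alpha$.*

PROOF. We use a modified equation, as in backward error analysis (compare [9]). Here $C$ denotes a number at most $(d+\log(1/\epsilon))^\alpha$. Normalize so that the larger ball is the unit ball and $\lambda=1$. Write $g=\nabla f$ and $A=f''$, with a subscript $k$ for values at $x_k$.

On the ball $|A|\le\frac12$ and $|g|\le2$, and Kellogg's inequality gives $|A'|\le C$. Since $f(x_{k+1})\le f(x_k)-\frac34|g_k|^2$, we have $\sum|g_k|^2\le3$. So for any threshold $1/C$, at most $C$ steps are longer than the threshold, and the angles adjacent to them add up to at most $C$. It remains to treat one run of consecutive shorter steps.

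Let $\ell(a)=-a^{-1}\log(1-a)=\sum_{j\ge0}a^j/(j+1)$. Put $m=\lceil\log_2(2/\epsilon)\rceil$ and
$$\tilde f=f+\frac12\sum_{j=1}^m\frac{g\cdot A^{j-1}g}{j+1}.$$
This is a polynomial of degree at most $C$, and
$$|\nabla\tilde f-\ell(A)g|\le C|g|^2+2^{-m}|g|.$$

Join the iterates by the analytic arcs
$$x(k+s)=x_k-\int_0^s\ell(A_k)(I-A_k)^tg_k\,dt,\qquad0\le s\le1.$$
Diagonalizing $A_k$, we see that $x(k+1)=x_{k+1}$ and $|x(k+s)-x_k|\le|g_k|$. Taylor's formula gives
$$|g(x(k+s))-(I-A_k)^sg_k|\le C|g_k|^2.$$
For a small enough threshold, the quantities $|g(x)|$, $|\dot x|$ and $|g_k|$ are therefore comparable within absolute constants. By (iii), $2^{-m}\le|g_k|$. Consequently
$$|\dot x+\nabla\tilde f(x)|\le C_0|g(x)||\dot x|$$
for some $C_0$ with $1\le C_0\le C$. We lower the threshold so that $C_0|g|\le\frac1{100}$ on the arc.

Dilate space by the factor $C_0$. This leaves the relative error unchanged, and makes $\kappa=C_0|g|$ a $\frac12$-Lipschitz function on the ball. Extend it by projection, and truncate its values to $[\epsilon/100,1/100]$; this does not alter it on the arc. Each component $G$ of $g/|g|$ satisfies $\kappa\operatorname{lip}G\le1$ on the arc. Theorem 1, with $b=0$ and $\omega=0$, bounds the length of the spherical curve $g/|g|$ by $C$. This length is at least the sum of the angles in the run. ∎

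COROLLARY 2. *Under the assumptions of Theorem 3, the polygon $x_0,\dots,x_N$ can be cut into at most $(d+\log(1/\epsilon))^\alpha$ consecutive blocks such that*
$$|Tx_k-x_l|<|x_k-x_l|$$
*whenever $x_k$ and $x_l$ belong to the same block and $k<l$.*

PROOF. Start a new block whenever the accumulated angle would reach $\pi/2$. Any two steps in a block then have a positive scalar product. Expanding $|x_l-x_k|^2$ as the square of a sum of steps gives the inequality. ∎

The bound involves neither $J^{-1}$ nor the number $N$ of iterations. We have not determined whether the term $\log(1/\epsilon)$ can be removed.

## References

1. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, Berlin, 2006.

2. G. Binyamini, *Zero counting and invariant sets of differential equations*, Int. Math. Res. Not. IMRN (2019), 4119–4158.

3. D. D'Acunto and K. Kurdyka, *Bounds for gradient trajectories and geodesic diameter of real algebraic sets*, Bull. London Math. Soc. **38** (2006), 951–965.

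4. A. Daniilidis and D. Drusvyatskiy, *Sweeping by a tame process*, Ann. Inst. Fourier **67** (2017), 2201–2223.

5. Ding, *Non-oscillation of real analytic gradient trajectories*, arXiv:2612.21513.

6. T. Do, A. Jentzen and B. Kuckuck, *On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials*, arXiv:2610.29211.

7. L. van den Dries, *Tame topology and o-minimal structures*, Cambridge Univ. Press, Cambridge, 1998.

8. A. Gabrielov, *Multiplicity of a zero of an analytic function on a trajectory of a vector field*, The Arnoldfest, Fields Inst. Commun. **24** (1999), 191–200.

9. E. Hairer and C. Lubich, *Energy-diminishing integration of gradient systems*, IMA J. Numer. Anal. **34** (2014), 452–461.

10. O. D. Kellogg, *On bounded polynomials in several variables*, Math. Z. **27** (1928), 55–64.

11. K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier **48** (1998), 769–783.

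12. K. Kurdyka, T. Mostowski and A. Parusiński, *Proof of the gradient conjecture of R. Thom*, Ann. of Math. (2) **152** (2000), 763–792.

13. Şt. Măruşter, *Quasi-nonexpansivity and two classical methods for solving nonlinear equations*, Proc. Amer. Math. Soc. **62** (1977), no. 1.

14. D. Masser, *Rational values of the Riemann zeta function*, J. Number Theory **131** (2011), 2037–2046.

15. T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math. **243** (1985).

16. D. Novikov and S. Yakovenko, *Trajectories of polynomial vector fields and ascending chains of polynomial ideals*, Ann. Inst. Fourier **49** (1999), 563–609.

17. *Non-oscillation of gradient trajectories for definable potentials*, arXiv:2612.33902.
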